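\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\trans}{^{\mathrm{T}}}
\newcommand{\ttheta}{\boldsymbol{\theta}}
\newcommand{\est}{\widehat{\boldsymbol{\theta}}^{I}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\ggamma}{\boldsymbol{\gamma}}
\newcommand{\ddelta}{\boldsymbol{\delta}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\SSigma}{\boldsymbol{\Sigma}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Eb}{\overline{E}}

\begin{document}

\title{An Elementary Proof of Asymptotic Normality in Multi-Kink Quantile
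Regression for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wan, Zhong, Zhang and Zou showed that the profile estimator in multi-kink
quantile regression for longitudinal data is $\sqrt n$-consistent and
asymptotically normal. We give a short proof of this theorem that uses no
empirical process theory. Once its linear part is removed, the objective
function is a sum of nonnegative terms. Discarding the terms that belong to
observations near a true kink point leaves a convex lower bound, and this bound
turns consistency directly into the $\sqrt n$ rate. The probabilistic tools are
the inequalities of Markov, Chebyshev and Doob and the Lindeberg--Feller
theorem. Subjects need not be identically distributed, the dependence within a
subject is arbitrary, and the threshold covariate need not have a density.
\end{abstract}

\section{Introduction}

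In many longitudinal studies the slope of a response changes at unknown values
of one covariate, while the regression curve stays continuous. Quantile
regression with one such kink point was studied by \citet{li2011} for
independent observations and by \citet{li2015} and \citet{wan2020} for repeated
measurements. \citet{zhong2021} allowed several kink points for independent
observations. \citet{wan2021} brought this multi-kink quantile regression
(MKQR) model to longitudinal data. Their main limit theorem, Theorem 3.1, gives
the joint asymptotic normality of the profile estimators of the coefficients
and the kink points.

The objective function is neither smooth nor convex, and the general tools for
such problems come from empirical process theory. One can linearize the
discontinuous score uniformly in the parameter, as in \citet{he1996}. For
identically distributed subjects one can instead use Theorem 5.23 of
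\citet{vdv1998}. Both results rest on chaining, and the second also uses a
peeling argument for the rate. An older method, special to segmented
regression, deletes the observations near the true kink points
\citep{sylwester1965,feder1975,launay2012}. It requires a preliminary rate of
convergence, and then a comparison of the estimators computed with and without
the deleted observations. For linear quantile regression, by contrast,
convexity gives very short proofs \citep{pollard1991,hjort1993,knight1998}.

In this paper we show that a proof of the last kind works for the MKQR model.
There are three simplifications. First, we delete observations only from the
nonlinear part of the objective function, where every term is nonnegative.
Deletion then yields a convex lower bound, and no preliminary rate or peeling is
needed. Second, the error made by linearizing the model enters the linear part
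only through partial sums in one variable, so Doob's inequality replaces
chaining. Third, we compare values of the objective function and never use an
estimating equation, so there is no need to show that the estimator nearly
solves one.

Several ingredients are borrowed. The deletion idea is due to Sylwester and
Feder, the splitting of the check function is that of \citet{knight1998}, and
the use of convexity and of a quadratic approximation follows
\citet{pollard1991} and \citet{hjort1993}. The linearizing coordinates are those
of the algorithms of \citet{muggeo2003} and \citet{zhong2021}. Maximal
inequalities for ordered observations are common in change point analysis; see,
for example, \citet{bai1995}. Our contribution is the one-sided combination of
these ideas in Proposition~\ref{prop}.

Section 2 recalls the model and the estimator. Section 3 states the assumptions,
the theorem and the decomposition behind it. Section 4 concludes, and the
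Appendix contains the complete proofs.

\section{Model and Methodology}

\subsection{Model setting}

Subject $i=1,\ldots,N$ provides $n_i$ observations $(Y_{ij},\bW_{ij})$, where
$\bW_{ij}=(X_{ij},\bZ_{ij}\trans)\trans$, $X_{ij}\in[M_1,M_2]$ and
$\bZ_{ij}\in\mathbb{R}^p$. Subjects are independent, the $n_i$ are nonrandom,
and $n=\sum_in_i$. The covariates may be fixed or random. Fix $\tau\in(0,1)$ and
let $K$ be the true number of kink points. For
$\eeta=(\alpha_0,\alpha_1,\beta_1,\ldots,\beta_K,\ggamma\trans)\trans$,
$\bt=(t_1,\ldots,t_K)\trans$ and $\ttheta=(\eeta\trans,\bt\trans)\trans$, put
\[
Q_{ij}(\ttheta)=\alpha_0+\alpha_1X_{ij}+\sum_{k=1}^K\beta_k(X_{ij}-t_k)_+
+\bZ_{ij}\trans\ggamma .
\]
The MKQR model is
\begin{equation}\label{model}
Y_{ij}=Q_{ij}(\ttheta_0)+e_{ij},\qquad P(e_{ij}<0\mid\bW_{ij})=\tau,
\end{equation}
where the true kink points satisfy $t_{1,0}<\cdots<t_{K,0}$ and every
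$\beta_{k,0}$ is nonzero.

\subsection{Parameter estimation}

With $\rho_\tau(v)=v\{\tau-I(v<0)\}$, the working independence objective
function is
\[
S_n(\ttheta)=n^{-1}\sum_{i,j}\rho_\tau\{Y_{ij}-Q_{ij}(\ttheta)\}.
\]
The profile estimator minimizes $S_n$ first over $\eeta$ in a compact set
$\mathcal{B}$ and then over $\bt$ in
$\Lambda=\{M_1+\epsilon\le t_1<\cdots<t_K\le M_2-\epsilon\}$. Since $S_n$ is
continuous, this also minimizes it over the compact set
$\Theta=\mathcal{B}\times\overline{\Lambda}$. More generally, we let $\est$ be
any estimator with values in $\Theta$ such that
\begin{equation}\label{min}
S_n(\est)\le\min_{\ttheta\in\Theta}S_n(\ttheta)+o_p(n^{-1}).
\end{equation}

\section{Asymptotic Properties}

\subsection{Asymptotic normality}

Write $\psi_{ij}=\tau-I(e_{ij}<0)$. Let $F_{ij}$ be the distribution function of
$e_{ij}$ given $\bW_{ij}$, and let $f_{ij}=F_{ij}'(0)$ be the conditional
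density of $Y_{ij}$ at its $\tau$th quantile. Define
\begin{align*}
\cX_{ij}&=\big(1,X_{ij},(X_{ij}-t_{1,0})_+,\ldots,(X_{ij}-t_{K,0})_+,
\bZ_{ij}\trans,\\
&\qquad\qquad-\beta_{1,0}I(X_{ij}>t_{1,0}),\ldots,
-\beta_{K,0}I(X_{ij}>t_{K,0})\big)\trans,\\
\xxi_n&=n^{-1/2}\sum_{i,j}\psi_{ij}\cX_{ij},\qquad
\bH_n=n^{-1}\sum_{i,j}f_{ij}\cX_{ij}\cX_{ij}\trans,\\
\SSigma_n(\ddelta)&=n^{-1}\Big\{\sum_{i,j}\tau(1-\tau)\cX_{ij}\cX_{ij}\trans
+\sum_i\sum_{j\ne j'}(\delta_{ijj'}-\tau^2)\cX_{ij}\cX_{ij'}\trans\Big\}.
\end{align*}
Here $\delta_{ijj'}-\tau^2=E(\psi_{ij}\psi_{ij'}\mid\bW_{ij},\bW_{ij'})$ is the
within-subject covariance term, so that
$\mathrm{Cov}(\xxi_n)=E\SSigma_n(\ddelta)$. When the design is fixed, or
\eqref{model} holds given all covariates of the subject, $\delta_{ijj'}$ is the
conditional probability of $\{e_{ij}<0,e_{ij'}<0\}$, as in \citet{wan2021}.

Because $\Theta$ and the $X_{ij}$ are bounded, there is a constant $c_0\ge1$
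such that $L_{ij}=c_0(1+\|\bZ_{ij}\|)$ satisfies
\begin{equation}\label{lip}
\|\cX_{ij}\|\le L_{ij},\qquad
|Q_{ij}(\ttheta)-Q_{ij}(\ttheta')|\le L_{ij}\|\ttheta-\ttheta'\|
\quad(\ttheta,\ttheta'\in\Theta).
\end{equation}
We abbreviate $\Eb(\zeta_{ij})=n^{-1}\sum_{i,j}E\zeta_{ij}$ and assume the
following.

\begin{itemize}
\item[(C1)] $\lim_{a\to\infty}\limsup_n\Eb\{n_i^2L_{ij}^2I(n_iL_{ij}>a)\}=0$.
\item[(C2)] There is a constant $c$ with $|F_{ij}(s)-\tau|\le c|s|$ for all
$s,i,j$. Moreover $\lim_{h\downarrow0}\limsup_n\Eb\{\omega_{ij}(h)\}=0$, where
\[
\omega_{ij}(h)=\sup_{0<|s|\le h}\big|\{F_{ij}(s)-\tau\}/s-f_{ij}\big|.
\]
\item[(C3)] $\lim_{h\downarrow0}\limsup_n\Eb\{I(|X_{ij}-t_{k,0}|\le h)\}=0$ for
$k=1,\ldots,K$.
\item[(C4)] $E\bH_n\to\bH$ and $E\SSigma_n(\ddelta)\to\SSigma(\ddelta)$, where
$\bH$ is positive definite.
\item[(C5)] $\ttheta_0$ is an interior point of $\Theta$, and
$\liminf_nE\{S_n(\ttheta)-S_n(\ttheta_0)\}>0$ for each
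$\ttheta\in\Theta\setminus\{\ttheta_0\}$.
\end{itemize}

\begin{thm}\label{main}
Under Model \eqref{model} and Assumptions (C1)--(C5), as $n\to\infty$,
\[
\sqrt n(\est-\ttheta_0)=\bH^{-1}\xxi_n+o_p(1)
\stackrel{d}{\longrightarrow}
N\big\{\mathbf{0},\bH^{-1}\SSigma(\ddelta)\bH^{-1}\big\}.
\]
\end{thm}

This is the conclusion of Theorem 3.1 of \citet{wan2021}, for the same global
minimizer and any $K$. Their Assumptions (A1)--(A6) and their proof are in a Web
Appendix that is not part of the arXiv version, and we have not seen it. We
therefore cannot compare the two lists word for word. We have instead taken each
assumption in a weak form, which can be compared with the conditions printed in
the companion papers of \citet[Section 2.2]{wan2020} and
\citet[Section 2.2]{zhong2021}.

Those papers assume bounded third moments of $\bZ_{ij}$. This gives (C1) when
the $n_i$ are bounded, and (C1) also allows unbounded $n_i$. Some restriction on
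the $n_i$ is unavoidable, since a single subject with $\sqrt n$ identical
measurements adds a non-Gaussian term of order one to $\xxi_n$. Assumption (C2)
holds if the conditional densities are uniformly Lipschitz and uniformly bounded
at the quantile. For identically distributed observations it holds, by dominated
convergence, if they are continuous and uniformly bounded near the quantile.
Assumption (C3) follows from the bounded density of $X_{ij}$ assumed in those
papers. It also holds for a covariate with finitely many values, such as the day
of a cycle, if none of them is a true kink point. Assumption (C4) holds if
$\bH_n$ and $\SSigma_n(\ddelta)$ converge in probability to such limits, because
both are dominated by a multiple of $n^{-1}\sum_{i,j}n_i^2L_{ij}^2$, which is
asymptotically uniformly integrable by (C1). Finally, for an interior
$\ttheta_0$, (C5) follows from the condition in those papers that the limiting
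objective function has its unique global minimum at $\ttheta_0$.

\subsection{A convex lower bound}

The identity of \citet{knight1998}, obtained by integrating the derivative of
$a\mapsto\rho_\tau(e_{ij}-a)$, reads
\begin{equation}\label{knight}
\begin{gathered}
\rho_\tau(e_{ij}-a)-\rho_\tau(e_{ij})=-a\psi_{ij}+b_{ij}(a),\\
b_{ij}(a)=\int_0^a\{I(e_{ij}<s)-I(e_{ij}<0)\}\,ds .
\end{gathered}
\end{equation}
The integrand is nondecreasing and vanishes at $s=0$. Hence $b_{ij}$ is convex
and nonnegative, with $b_{ij}(0)=0$. Introduce the coordinates
\[
\bu(\ttheta)=\sqrt n\Big((\eeta-\eeta_0)\trans,\
\frac{\beta_1}{\beta_{1,0}}(t_1-t_{1,0}),\ldots,
\frac{\beta_K}{\beta_{K,0}}(t_K-t_{K,0})\Big)\trans
\]
and put $\Delta_{ij}(\ttheta)=Q_{ij}(\ttheta)-Q_{ij}(\ttheta_0)$. From
$(x-t_k)_+=(x-t_{k,0})_+-\int_{t_{k,0}}^{t_k}I(x>s)\,ds$ we get the exact formula
\begin{equation}\label{lin}
\Delta_{ij}(\ttheta)=n^{-1/2}\cX_{ij}\trans\bu(\ttheta)
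+\sum_{k=1}^K\beta_k\int_{t_{k,0}}^{t_k}
\{I(X_{ij}>t_{k,0})-I(X_{ij}>s)\}\,ds .
\end{equation}

Let $h_n\to0$ be any sequence of positive numbers, and set
\[
\Theta_n=\{\ttheta\in\Theta:\|\ttheta-\ttheta_0\|\le h_n\},\qquad
J_{ij}=I\big(|X_{ij}-t_{k,0}|\le h_n\text{ for some }k\big).
\]
If $\ttheta\in\Theta_n$ and $J_{ij}=0$, the integrals in \eqref{lin} vanish.
Summing \eqref{knight} at $a=\Delta_{ij}(\ttheta)$ therefore gives, for
$\ttheta\in\Theta_n$ and $\bu=\bu(\ttheta)$,
\begin{equation}\label{dec}
n\{S_n(\ttheta)-S_n(\ttheta_0)\}
=-\xxi_n\trans\bu+A_n(\bu)+B_n(\ttheta)-R_n(\ttheta),
\end{equation}
where
\begin{gather*}
A_n(\bu)=\sum_{i,j}(1-J_{ij})\,b_{ij}(n^{-1/2}\cX_{ij}\trans\bu),\qquad
B_n(\ttheta)=\sum_{i,j}J_{ij}\,b_{ij}\{\Delta_{ij}(\ttheta)\},\\
R_n(\ttheta)=\sqrt n\sum_{k=1}^K\beta_k\int_{t_{k,0}}^{t_k}V_k(s)\,ds,\\
V_k(s)=n^{-1/2}\sum_{i,j}\psi_{ij}\{I(X_{ij}>t_{k,0})-I(X_{ij}>s)\}.
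\end{gather*}
The function $A_n$ is defined and convex on all of $\mathbb{R}^{2+p+2K}$, with
$A_n(\mathbf{0})=0$, and $B_n$ is nonnegative.

\begin{prop}\label{prop}
Under Model \eqref{model} and Assumptions (C1)--(C4), for every fixed $M>0$,
\begin{itemize}
\item[(i)] $\sup_{\|\bu\|\le M}|A_n(\bu)-\frac12\bu\trans\bH\bu|=o_p(1)$;
\item[(ii)] $\sup\{B_n(\ttheta):\ttheta\in\Theta,\
\sqrt n\|\ttheta-\ttheta_0\|\le M\}=o_p(1)$;
\item[(iii)] $|R_n(\ttheta)|\le\varepsilon_n\|\bu(\ttheta)\|$ for all
$\ttheta\in\Theta_n$, where $\varepsilon_n=o_p(1)$ does not depend on $\ttheta$.
\end{itemize}
\end{prop}

By (iii), the right side of \eqref{dec} is at least
$A_n(\bu)-(\|\xxi_n\|+\varepsilon_n)\|\bu\|$ throughout $\Theta_n$, however
slowly $h_n$ tends to zero. Convexity carries the growth of $A_n$ from the sphere
$\|\bu\|=M$ to all larger $\bu$. The nonconvex term $B_n$ has to be estimated
only after the $\sqrt n$ rate is known, and then a first moment is enough.

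\section{Conclusion}

We have derived the asymptotic normality of the profile estimator from one exact
decomposition and a few first and second moment bounds. The argument uses two
features of the problem: the check function lies above its tangent lines, and
the regression function is linear in $\bu$ away from the kink points. It does
not address the other results of \citet{wan2021}, on the estimating equation
estimator, the selection of $K$ and the score test. The first of these minimizes
a different objective function, and the other two involve kink points that are
not identified.

\appendix
\section{Appendix: Technical Proofs}

\subsection{Preliminaries}

Besides the inequalities of Markov and Chebyshev, we use two textbook results.
Doob's inequality gives
$E\max_{l\le m}(\zeta_1+\cdots+\zeta_l)^2\le4\sum_{l\le m}E\zeta_l^2$ for
independent centered variables $\zeta_l$. The Lindeberg--Feller theorem
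\citep[Proposition 2.27]{vdv1998} states that, for independent centered vectors
$\bU_i$, the sum $n^{-1/2}\sum_i\bU_i$ converges in distribution to
$N(\mathbf{0},\SSigma)$ if its covariance matrix tends to $\SSigma$ and
$n^{-1}\sum_iE\{\|\bU_i\|^2I(\|\bU_i\|>\varepsilon\sqrt n)\}\to0$ for every
$\varepsilon>0$.

\begin{lem}\label{lem}
Assume (C1).
\begin{itemize}
\item[(a)] If each $\zeta_{ij}$ is a function of the data of subject $i$, then
$\mathrm{Var}(\sum_{i,j}\zeta_{ij})\le\sum_{i,j}n_iE\zeta_{ij}^2$.
\item[(b)] $\Eb(n_i^2L_{ij}^2)=O(1)$. If variables $\zeta_{ij}\ge0$, which may
depend on $n$, are uniformly bounded and $\Eb(\zeta_{ij})\to0$, then
$\Eb(n_i^2L_{ij}^2\zeta_{ij})\to0$.
\item[(c)] If random functions on a compact subset of Euclidean space have
Lipschitz constants $O_p(1)$ and are $o_p(1)$ at each point, then they are
$o_p(1)$ uniformly.
\end{itemize}
\end{lem}

\begin{proof}
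For (a), use independence between subjects and the Cauchy--Schwarz inequality
within each subject. For (b), use
$n_i^2L_{ij}^2\le a^2+n_i^2L_{ij}^2I(n_iL_{ij}>a)$, and let first $n$ and then
$a$ tend to infinity. For (c), the supremum of the absolute value is at most its
maximum on a finite $\varepsilon$-net plus $\varepsilon$ times the Lipschitz
constant.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Put $r_{ij}=ML_{ij}/\sqrt n$ and $\chi_{ij}=I(|e_{ij}|\le r_{ij})$. For
$|a|,|a'|\le r_{ij}$, \eqref{knight} and (C2) give
\begin{equation}\label{b}
|b_{ij}(a)-b_{ij}(a')|\le|a-a'|\chi_{ij},\quad
0\le b_{ij}(a)\le r_{ij}\chi_{ij},\quad
E(\chi_{ij}\mid\bW_{ij})\le2cr_{ij}.
\end{equation}
We have $\Eb(J_{ij})\to0$ by (C3), and $\Eb(\chi_{ij})\le2c\Eb(r_{ij})\to0$. By
(C2), $f_{ij}$ and $\omega_{ij}$ take values in $[0,c]$. Hence
$\omega_{ij}(r_{ij})\le\omega_{ij}(h)+cr_{ij}/h$ for every $h>0$, so that
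$\Eb\{\omega_{ij}(r_{ij})\}\to0$ as well. Lemma~\ref{lem}(b) now yields
\begin{equation}\label{kappa}
\kappa_n:=\Eb\big[n_i^2L_{ij}^2\{J_{ij}+\chi_{ij}+\omega_{ij}(r_{ij})\}\big]
\longrightarrow0 .
\end{equation}

\medskip\noindent\textbf{Part (i).}
Fix $\bu$ with $\|\bu\|\le M$. Then $a_{ij}=n^{-1/2}\cX_{ij}\trans\bu$ satisfies
$|a_{ij}|\le r_{ij}$, and
\[
E\{b_{ij}(a_{ij})\mid\bW_{ij}\}=\int_0^{a_{ij}}\{F_{ij}(s)-\tau\}\,ds
\]
differs from $\frac12f_{ij}a_{ij}^2$ by at most
$\frac12r_{ij}^2\omega_{ij}(r_{ij})$. Therefore
\[
\big|EA_n(\bu)-\tfrac12\bu\trans(E\bH_n)\bu\big|
\le\tfrac12M^2\,\Eb\big[L_{ij}^2\{\omega_{ij}(r_{ij})+cJ_{ij}\}\big]
=O(\kappa_n).
\]
By Lemma~\ref{lem}(a) and \eqref{b},
$\mathrm{Var}\{A_n(\bu)\}\le M^2\Eb(n_iL_{ij}^2\chi_{ij})\le M^2\kappa_n$. With
(C4), this shows that $A_n(\bu)=\frac12\bu\trans\bH\bu+o_p(1)$. By \eqref{b}
again, $A_n$ has Lipschitz constant at most $n^{-1/2}\sum_{i,j}L_{ij}\chi_{ij}$
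on the ball $\|\bu\|\le M$. The mean of this bound is at most
$2cM\Eb(L_{ij}^2)=O(1)$, so Lemma~\ref{lem}(c) gives (i).

\medskip\noindent\textbf{Part (ii).}
If $\sqrt n\|\ttheta-\ttheta_0\|\le M$, then $|\Delta_{ij}(\ttheta)|\le r_{ij}$ by
\eqref{lip}. By \eqref{b}, the supremum in (ii) is at most
$\sum_{i,j}J_{ij}r_{ij}\chi_{ij}$, whose mean is at most
$2cM^2\Eb(L_{ij}^2J_{ij})\le2cM^2\kappa_n$.

\medskip\noindent\textbf{Part (iii).}
Since $\sqrt n\,|\beta_k(t_k-t_{k,0})|\le|\beta_{k,0}|\,\|\bu(\ttheta)\|$, the
inequality in (iii) holds with
\[
\varepsilon_n=\sum_{k=1}^K|\beta_{k,0}|\sup_{|s-t_{k,0}|\le h_n}|V_k(s)|.
\]
Fix $k$ and consider $s\in[t_{k,0},t_{k,0}+h_n]$. Then $|V_k(s)|\le\sum_jT_j$,
where
\[
T_j=\sup_{t_{k,0}\le s\le t_{k,0}+h_n}
\Big|n^{-1/2}\sum_{i:\,n_i\ge j}\psi_{ij}I(t_{k,0}<X_{ij}\le s)\Big|.
\]
For fixed $j$, the sum contains at most one observation from each subject. Given
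$\{\bW_{ij}:n_i\ge j\}$ for this $j$, the $\psi_{ij}$ are therefore independent,
with mean zero and variance $\tau(1-\tau)\le1/4$. List the observations with
$t_{k,0}<X_{ij}\le t_{k,0}+h_n$ in increasing order of $X_{ij}$, breaking ties by
$i$. Every sum in the definition of $T_j$ is a partial sum along this list, so
Doob's inequality gives $ET_j^2\le n^{-1}\sum_{i:\,n_i\ge j}EJ_{ij}$. By the
Cauchy--Schwarz inequality and $\sum_jj^{-2}\le2$,
\[
E\Big(\sum_jT_j\Big)^2\le2\sum_jj^2ET_j^2\le2\Eb(n_i^2J_{ij})\le2\kappa_n .
\]
For $s\in[t_{k,0}-h_n,t_{k,0}]$, the summands of $V_k(s)$ are
$-\psi_{ij}I(s<X_{ij}\le t_{k,0})$, and the same argument applies with the
observations listed in decreasing order. Hence $\varepsilon_n=o_p(1)$. \qed

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{Step 1: consistency.}
Let $G_n(\ttheta)=S_n(\ttheta)-S_n(\ttheta_0)$. Since $\rho_\tau$ is
$1$-Lipschitz, \eqref{lip} shows that $G_n$ has Lipschitz constant at most
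$n^{-1}\sum_{i,j}L_{ij}$, which has bounded mean. Lemma~\ref{lem}(a) and (b) give
$\mathrm{Var}\{G_n(\ttheta)\}=O(n^{-1})$, so $\sup_\Theta|G_n-EG_n|=o_p(1)$ by
Lemma~\ref{lem}(c). For large $n$ the functions $EG_n$ share a Lipschitz
constant. By (C5), each $\ttheta\ne\ttheta_0$ thus has a neighborhood on which
$EG_n$ eventually exceeds a positive constant. For any $\varepsilon>0$, finitely
many of these neighborhoods cover
$\{\ttheta\in\Theta:\|\ttheta-\ttheta_0\|\ge\varepsilon\}$. As
$G_n(\est)\le o_p(1)$ by \eqref{min}, it follows that $\est\to\ttheta_0$ in
probability.

Now take $h_n=(E\|\est-\ttheta_0\|)^{1/2}+n^{-1/4}$. Then $h_n\to0$ because
$\Theta$ is bounded, $\sqrt n\,h_n\to\infty$, and $P(\est\notin\Theta_n)\le h_n$
by Markov's inequality.

\medskip\noindent\textbf{Step 2: the rate.}
Write $\widehat\bu=\bu(\est)$, let $\lambda>0$ be the smallest eigenvalue of
$\bH$, and fix $M\ge1$. On the event that $\est\in\Theta_n$ and
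$\|\widehat\bu\|>M$,
\[
\frac1M\min_{\|\bu\|=M}A_n(\bu)\le\frac{A_n(\widehat\bu)}{\|\widehat\bu\|}
\le\|\xxi_n\|+\varepsilon_n+o_p(1).
\]
The first inequality holds because $A_n$ is convex and $A_n(\mathbf{0})=0$. The
second follows from \eqref{min}, \eqref{dec}, $B_n\ge0$ and
Proposition~\ref{prop}(iii). By Proposition~\ref{prop}(i), the left side equals
$\lambda M/2+o_p(1)$. Hence
\[
\limsup_nP(\|\widehat\bu\|>M)\le\limsup_nP(\|\xxi_n\|>\lambda M/4)
\le\frac{16\,\mathrm{tr}\,\SSigma(\ddelta)}{\lambda^2M^2},
\]
and $\widehat\bu=O_p(1)$. Multiplying the last $K$ coordinates of $\widehat\bu$ by
the ratios $\beta_{k,0}/\widehat\beta_k$, which tend to one in probability, gives
\begin{equation}\label{rate}
\sqrt n(\est-\ttheta_0)=\widehat\bu+o_p(1)=O_p(1).
\end{equation}

\medskip\noindent\textbf{Step 3: the limit.}
Put $\bu^*=\bH^{-1}\xxi_n=O_p(1)$ and $\ttheta^*=\ttheta_0+n^{-1/2}\bu^*$, so that
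$\bu(\ttheta^*)=\bu^*+o_p(1)$. Since $\ttheta_0$ is interior and
$\sqrt n\,h_n\to\infty$, we have $P(\ttheta^*\in\Theta_n)\to1$. Both $\est$ and
$\ttheta^*$ lie within $O_p(n^{-1/2})$ of $\ttheta_0$. At each of these two
points, \eqref{dec} and Proposition~\ref{prop} give, after completing the square,
\[
n\{S_n(\ttheta)-S_n(\ttheta_0)\}
=\tfrac12\{\bu(\ttheta)-\bu^*\}\trans\bH\{\bu(\ttheta)-\bu^*\}
-\tfrac12\xxi_n\trans\bH^{-1}\xxi_n+o_p(1).
\]
Subtracting the two equations and using \eqref{min}, we obtain
\[
\tfrac12\lambda\|\widehat\bu-\bu^*\|^2
\le n\{S_n(\est)-S_n(\ttheta^*)\}+o_p(1)\le o_p(1).
\]
With \eqref{rate}, this proves $\sqrt n(\est-\ttheta_0)=\bH^{-1}\xxi_n+o_p(1)$.

Finally, $\xxi_n=n^{-1/2}\sum_i\bU_i$, where the $\bU_i=\sum_j\psi_{ij}\cX_{ij}$
are independent and centered, and $\mathrm{Cov}(\xxi_n)\to\SSigma(\ddelta)$ by
(C4). Since $\|\bU_i\|\le\max_jn_iL_{ij}$, (C1) gives
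\[
n^{-1}\sum_iE\{\|\bU_i\|^2I(\|\bU_i\|>\varepsilon\sqrt n)\}
\le\Eb\{n_i^2L_{ij}^2I(n_iL_{ij}>\varepsilon\sqrt n)\}\longrightarrow0 .
\]
By the Lindeberg--Feller theorem, $\xxi_n$ converges in distribution to
$N\{\mathbf{0},\SSigma(\ddelta)\}$, and the theorem follows. \qed

\end{document}
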